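\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{Optimal accuracy of moment expansions\\
for fractional variational problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Almeida, Pooseh and Torres solve variational problems with a Caputo derivative of order $\alpha\in(0,1)$ by replacing that derivative with a combination of the unknown, its first derivative, and $N-1$ of its power moments. We determine how far this method can be improved. We allow all well-posed formulas, linear or not, that use the same moments and a bounded number of derivatives, and whose Lipschitz constant in the moments is at most $\kappa N^\alpha$. For $\kappa$ above a constant, the least worst-case uniform error of the minimizers, over the simplest quadratic problems with data bounded by one, has exact order $(N\min\{N,\log\kappa\})^{-\alpha}$. Thus the original coefficients give the best order for their size, larger coefficients square the error, and no such formula does better. We also consider the truncations of the moment expansion that keep $m$ derivatives. For every $\alpha$ we give a coercive problem with polynomial Lagrangian on which their optimal values converge to the true minimum if and only if $m=1$.
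\end{abstract}

\begin{center}
\textbf{MSC 2010:} 49M25, 26A33, 41A25, 41A46.
\end{center}


\section{Introduction}

Variational problems whose Lagrangian contains indefinite integrals of the unknown go back to Euler. In \cite{APT}, Almeida, Pooseh and Torres studied such problems in the presence of fractional operators. They also used indefinite integrals for a second purpose: finitely many of them are substituted for the fractional derivative, which turns the fractional problem into a classical one. Here we ask how accurate this substitution can be made.

Throughout, $\alpha\in(0,1)$ is fixed and the interval is $[0,1]$. The left Riemann--Liouville integral and the left Caputo derivative are
$$
I^\alpha u(x)=\frac{1}{\Gamma(\alpha)}\int_0^x(x-t)^{\alpha-1}u(t)\,dt
\quad\mbox{and}\quad
D^\alpha y=I^{1-\alpha}y'
$$
(see \cite{Kilbas}). As in \cite{APT}, $\mathcal F$ is the class of absolutely continuous functions with a continuous Caputo derivative. If $y\in\mathcal F$ and $y(0)=0$, then $y=I^\alpha D^\alpha y$. If $f$ is smooth, then $I^\alpha f\in\mathcal F$ and $D^\alpha I^\alpha f=f$. For $\re s>0$ one has $D^\alpha x^s=R(s)x^{s-\alpha}$, where
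\begin{equation}
\label{eq:R}
R(s)=\frac{\Gamma(s+1)}{\Gamma(s+1-\alpha)}=c_0+\sum_{k=1}^\infty\frac{c_ks}{s+k},
\qquad c_k=\frac{(\alpha)_k}{\Gamma(1-\alpha)\,k!},
\end{equation}
and $(a)_k=a(a+1)\cdots(a+k-1)$. The series comes from expanding $(1-t)^{-\alpha}$ in the Beta integral. Since $c_k$ is of order $k^{\alpha-1}$, it converges for every $s$ other than a negative integer. We denote by $c$ and $C$ positive constants that may change from line to line, and by $\|\cdot\|_p$ the norm of $L^p$.

The expansion of a fractional derivative in the moments $\int_0^xt^{k-1}y(t)\,dt$ is due to Atanackovi\'c and Stankovi\'c, whose numerical scheme \cite{AS} keeps no derivative of $y$. The scheme of \cite{APT} keeps the first derivative. In \cite{PAT} it is extended to $m\ge1$ derivatives, with a truncation error $O(N^{\alpha-m})$ for functions of class $C^{m+1}$. Convergence of a moment scheme for two classes of fractional differential equations is proved in \cite{AJPZ}, and a modified expansion is applied to variational problems in \cite{AJKPZ}. We know of no earlier lower bound for these methods. The closest results of that kind concern linear approximation of kernels. A bound for approximating a power on $[1,T]$ by exponentials with equally spaced rates is given in \cite{Cao}. With freely chosen rates the convergence is root-exponential \cite{BM}, and this is sharp for a discrete forecasting problem \cite{Song}. Our lower bound concerns the moments of \cite{APT}, and does not apply to other auxiliary variables.

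Our main result is Theorem~\ref{thm:main}, stated in Section~\ref{sec:formulas}. It considers all well-posed formulas built from the $N-1$ moments of \cite{APT} and a bounded number of derivatives, with Lipschitz constant at most $\kappa N^\alpha$ in the moments. For $\kappa$ above a constant, their least worst-case error has exact order $(N\min\{N,\log\kappa\})^{-\alpha}$. The lower bound, which covers nonlinear formulas and variable coefficients, is proved in Section~\ref{sec:lower}. In Section~\ref{sec:upper} we attain it by changing only the constant coefficients of \cite{APT}. In particular, the error of the original method, which is of exact order $N^{-\alpha}$, can be lowered to $N^{-2\alpha}$ with the same state variables, and no further. Section~\ref{sec:conv} gives rates of convergence of optimal values for coercive problems with an indefinite integral and growth $p>1/\alpha$. Finally, Section~\ref{sec:higher} shows that the truncations of \cite{AS,PAT} with $m\ne1$ derivatives lose the terminal condition. Within that family, the choice made in \cite{APT} is the only one that converges for all these problems.


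\section{Moment formulas}
\label{sec:formulas}

We normalize the moments of $y$ as
$$
w_k(x)=kx^{-k}\int_0^xt^{k-1}y(t)\,dt,\qquad k=1,2,\ldots
$$
Let $Y_0=L^\infty(0,1)$. For $m\ge1$, let $Y_m$ be the set of bounded functions $y\in C^{m-1}(0,1]$ such that $y^{(m-1)}$ is locally absolutely continuous on $(0,1]$.

\begin{definition}
A moment formula of order $m\ge0$ and size $N\ge2$ is an expression
$$
\D y(x)=\Phi\bigl(x,y(x),\ldots,y^{(m)}(x),w_1(x),\ldots,w_{N-1}(x)\bigr),\qquad y\in Y_m,
$$
where $\Phi:(0,1]\times\mathbb R^{m+1}\times\mathbb R^{N-1}\to\mathbb R$ is a Borel function. It may come with initial conditions, that is, with any requirement on the germ of $y$ at $0$. Its condition number $\kappa(\D)$ is the least $\kappa$ such that
$$
|\Phi(x,\mathbf y,w)-\Phi(x,\mathbf y,\tilde w)|\le\kappa N^\alpha\max_k|w_k-\tilde w_k|
$$
for all $x\in[1/2,1]$ and all $\mathbf y,w,\tilde w$. If there is no such number, $\kappa(\D)=\infty$.
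\end{definition}

We say that a sequence converges \emph{boundedly} if it is bounded in $L^\infty$ and converges almost everywhere.

\begin{definition}
\label{def:wp}
A moment formula $\D$ is well posed if:
\begin{enumerate}
\item for each $u\in L^\infty(0,1)$, exactly one $y\in Y_m$ satisfies the initial conditions and $\D y=u$ a.e.; we write $y=Su$;
\item if $u_n\to u$ boundedly, then $Su_n\to Su$ boundedly and $(Su_n)^{(j)}(1/2)\to(Su)^{(j)}(1/2)$ for $0\le j<m$.
\end{enumerate}
\end{definition}

We test a formula on the simplest variational problems,
\begin{equation}
\label{eq:test}
\int_0^1\bigl(D^\alpha y(x)-f(x)\bigr)^2dx\longrightarrow\min,\qquad y(0)=0.
\end{equation}
The minimizer is $I^\alpha f$. When $D^\alpha$ is replaced by a well-posed formula, with its initial conditions, the minimizer becomes $Sf$. The \emph{worst-case error} of $\D$ is
$$
\eps(\D)=\sup\bigl\{\|Sf-I^\alpha f\|_\infty:\ f\in C^\infty[0,1],\ \|f\|_\infty\le1\bigr\}.
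$$
By mollification and Definition~\ref{def:wp}, the supremum over the unit ball of $L^\infty$ is the same.

\begin{remark}
When finite, $\eps(\D)$ is also a worst-case error of optimal values. For $T=S$ and $T=I^\alpha$, take the infimum of $\int_0^1L(x,Tu,u)\,dx$ over $\|u\|_\infty\le1$. Suppose that $L$ is of class $C^1$ and $|\partial L/\partial y|\le|\omega(x)|$ with $\|\omega\|_1\le1$. Then the two infima differ by at most $\eps(\D)$. No smaller bound holds for all such $L$. Indeed, let $L=\omega(x)y+\lambda(u-f(x))^2$ with $\omega$ and $f$ smooth and $\|f\|_\infty\le1$. As $\lambda\to\infty$, almost optimal controls tend to $f$ in $L^2$, so the infima tend to $\int_0^1\omega\,Tf\,dx$.
\end{remark}

By a \emph{linear formula} we mean one of the form
\begin{equation}
\label{eq:linear}
\D y=x^{-\alpha}\Bigl(Ay+Bxy'+\sum_{k=1}^{N-1}C_kw_k\Bigr),\qquad y(0+)=0,
\end{equation}
with real constant coefficients and $B\ne0$. For $\re s>0$ it satisfies $\D x^s=Q(s)x^{s-\alpha}$, where
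\begin{equation}
\label{eq:symbol}
Q(s)=A+Bs+\sum_{k=1}^{N-1}\frac{kC_k}{s+k}
\end{equation}
is its \emph{symbol}. Its condition number is $2^\alpha N^{-\alpha}\sum_k|C_k|$.

\begin{example}
The formula $\D_N$ of \cite[Section~9]{APT} is \eqref{eq:linear} with
$$
A=\sum_{k=0}^{N-1}c_k,\qquad B=\frac{c_N}{1-\alpha},\qquad C_k=-c_k;
$$
the variables used there are $v_{k+1}=-x^kw_k$. Hence $\kappa(\D_N)\le C$. Since $c_k-c_{k+1}=(1-\alpha)c_k/(k+1)$, we have $B=\sum_{k\ge N}c_k/(k+1)$, and the symbol of $\D_N$ is
\begin{equation}
\label{eq:RN}
R_N(s)=c_0+\sum_{k=1}^{N-1}\frac{c_ks}{s+k}+\frac{c_Ns}{1-\alpha}
=R(s)+s(s-1)\sum_{k=N}^\infty\frac{c_k}{(k+1)(s+k)}.
\end{equation}
\end{example}

Let $\mathcal E_m(N,\kappa)$ be the infimum of $\eps(\D)$ over all well-posed moment formulas of order at most $m$ and size $N$ with $\kappa(\D)\le\kappa$.

\begin{theorem}
\label{thm:main}
Let $m\ge1$. There are positive constants $c=c(\alpha,m)$, $C=C(\alpha)$ and $\kappa_0=\kappa_0(\alpha)$ such that
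$$
c\,\bigl(N\min\{N,\log\kappa\}\bigr)^{-\alpha}\le\mathcal E_m(N,\kappa)\le C\,\bigl(N\min\{N,\log\kappa\}\bigr)^{-\alpha}
$$
for all $N\ge2$ and $\kappa_0\le\kappa\le\infty$. The upper bound is achieved by linear formulas. Moreover, $\D_N$ is well posed and $cN^{-\alpha}\le\eps(\D_N)\le CN^{-\alpha}$.
\end{theorem}

The proof occupies the next two sections.


\section{The lower bound}
\label{sec:lower}

In this section constants depend only on $\alpha$ and $m$. We look for two controls that a formula can hardly tell apart at $x=1/2$, but whose fractional integrals separate just afterwards. They are provided by the Borsuk--Ulam theorem: a continuous odd map from the unit sphere of a normed space of dimension $n+1$ into $\mathbb R^n$ has a zero. We borrow this tool from the theory of nonlinear widths \cite{DHM}. The extra difficulty is that the moments are those of the computed trajectory, which depends on the unknown function $\Phi$.

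We start with a classical continuation formula.

\begin{lemma}
\label{lem:cont}
Let $h\in C_c^\infty(0,1/2)$ and $u=\mathbf 1_{(0,1/2)}D^\alpha h$. Then, for every $M>0$,
\begin{equation}
\label{eq:interp}
\|u\|_\infty\le C\bigl(M^\alpha\|h\|_\infty+M^{\alpha-1}\|h'\|_\infty\bigr).
\end{equation}
Moreover, $I^\alpha u=h$ on $[0,1/2]$, and for $0<s\le1/2$
$$
I^\alpha u(1/2+s)=Ph(s):=\frac{\sin\pi\alpha}{\pi}\int_0^{1/2}\Bigl(\frac sr\Bigr)^\alpha\frac{h(1/2-r)}{r+s}\,dr,
\qquad|Ph(s)|\le\|h\|_\infty.
$$
\end{lemma}

\begin{proof}
Extend $h$ by zero. Integration by parts gives
$$
D^\alpha h(x)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{h(x)-h(x-t)}{t^{1+\alpha}}\,dt,
$$
and \eqref{eq:interp} follows by splitting the integral at $t=1/M$. Since $I^\alpha D^\alpha h=h$, we have $I^\alpha u=h$ on $[0,1/2]$ and
\begin{align*}
I^\alpha u(1/2+s)&=-\frac1{\Gamma(\alpha)}\int_0^s(s-t)^{\alpha-1}D^\alpha h(1/2+t)\,dt\\
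&=\frac{\sin\pi\alpha}{\pi}\int_0^{1/2}h(1/2-r)\int_0^s\frac{\alpha(s-t)^{\alpha-1}}{(t+r)^{1+\alpha}}\,dt\,dr.
\end{align*}
The inner integral equals $(s/r)^\alpha/(r+s)$. The integral of this function over $0<r<\infty$ is $\pi/\sin\pi\alpha$, which gives the last inequality.
\end{proof}

Fix a subspace $Z\subset C_c^\infty(0,1)$ of dimension $m+1$. There is $\theta\in(0,1]$ such that
\begin{equation}
\label{eq:theta}
\sup_{0<\sigma\le1}\left|\frac{\sin\pi\alpha}{\pi}\int_0^1\Bigl(\frac\sigma r\Bigr)^\alpha\frac{\psi(r)}{r+\sigma}\,dr\right|\ge\theta\|\psi\|_\infty,\qquad\psi\in Z.
\end{equation}
Indeed, if the left side is zero, then by analyticity the integral vanishes for all $\sigma>0$. Expanding at $\sigma=\infty$, all moments of $r^{-\alpha}\psi(r)$ vanish, so $\psi=0$. Thus the left side is a norm on $Z$.

Given positive integers $n$ and $q$, divide $(0,1/2)$ into $q$ equal intervals. Let $W$ be the space of functions that are polynomials of degree less than $n$ on each of them. Put
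$$
M=qn^2,\qquad\chi_k(t)=k2^kt^{k-1},\qquad\Delta=\max_{1\le k<N}\ \min_{\varphi\in W}\|\chi_k-\varphi\|_{L^1(0,1/2)}.
$$
We use the $L^1$ Markov inequality \cite{HST}: a polynomial $\varphi$ of degree at most $n$ satisfies $\int_I|\varphi'|\le Cn^2|I|^{-1}\int_I|\varphi|$ on every interval $I$, with an absolute constant. We also have $\sup_I|\varphi|\le|I|^{-1}\int_I|\varphi|+\int_I|\varphi'|$. Hence there is an absolute constant $C_0\ge1$ such that every $\varphi\in W$, extended by zero to $\mathbb R$, satisfies
\begin{equation}
\label{eq:markov}
\|\varphi\|_\infty\le\operatorname{Var}\varphi\le C_0M\|\varphi\|_1.
\end{equation}

\begin{lemma}
\label{lem:key}
Let $\D$ be a well-posed formula of order $m$ and size $N$ with $\kappa(\D)\le\kappa$. If $M\ge N$ and $\kappa\Delta\le\theta/22$, where $\infty\cdot0=0$, then $\eps(\D)\ge cM^{-\alpha}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a family of controls.} For $\varphi\in W\setminus\{0\}$ let
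$$
\varphi^*=\frac{\|\varphi\|_1\,\varphi}{|\varphi|+\|\varphi\|_1/2},
$$
and let $0^*=0$. The map $\varphi\mapsto\varphi^*$ is odd and continuous from $W$ to $L^\infty$, and $\|\varphi^*\|_\infty\le\|\varphi\|_1$. From $\varphi^2/(|\varphi|+t)\ge|\varphi|-t$ we get $\int_0^{1/2}\varphi^*\varphi\ge\frac34\|\varphi\|_1^2$.

Let $\omega\in C_c^\infty(-1,1)$ be a fixed even probability density. Put $\eta=1/(12C_0M)$, $\omega_\eta(x)=\omega(x/\eta)/\eta$, and
$$
h_\varphi=\omega_\eta*\bigl(\varphi^*\mathbf 1_{(\eta,1/2-\eta)}\bigr)\in C_c^\infty(0,1/2).
$$
By \eqref{eq:markov},
$$
\Bigl|\int(h_\varphi-\varphi^*)\varphi\Bigr|\le\|\varphi\|_1\bigl(2\eta\|\varphi\|_\infty+\eta\operatorname{Var}\varphi\bigr)\le\tfrac14\|\varphi\|_1^2.
$$
Therefore
\begin{equation}
\label{eq:hphi}
\int h_\varphi\varphi\ge\tfrac12\|\varphi\|_1^2,\qquad\|h_\varphi\|_\infty\le\|\varphi\|_1,\qquad\|h_\varphi'\|_\infty\le CM\|\varphi\|_1.
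\end{equation}
For $\psi\in Z$ let $g_\psi(x)=\psi((1/2-x)/\mu)$, where $\mu=\theta/(4C_0M)$. By \eqref{eq:markov} and \eqref{eq:theta},
\begin{equation}
\label{eq:gpsi}
\Bigl|\int g_\psi\varphi\Bigr|\le\frac\theta4\|\psi\|_\infty\|\varphi\|_1,
\qquad\sup_{0<s\le\mu}|Pg_\psi(s)|\ge\theta\|\psi\|_\infty.
\end{equation}
For $(\varphi,\psi)$ on the sphere $\|\varphi\|_1+\|\psi\|_\infty=1$ of $W\times Z$, put $h=h_\varphi+g_\psi$. Then $\|h\|_\infty\le1$ and $\|h'\|_\infty\le CM$. By \eqref{eq:interp} there is a constant $a\in(0,1]$ such that
$$
u=\varrho\,\mathbf 1_{(0,1/2)}D^\alpha h,\qquad\varrho=aM^{-\alpha},
$$
satisfies $\|u\|_\infty\le1$. The map $(\varphi,\psi)\mapsto u\in L^\infty$ is odd and continuous. Write $\eps(\D)=\xi\varrho$. We will show that $\xi\ge\theta/22$, so we may assume $\xi\le1$.

\emph{Step 2: two trajectories that meet.} Let $y_\pm=S(\pm u)$. Consider the integrals of $y_+-y_-$ against a basis of $W$, together with the numbers $(y_+-y_-)^{(j)}(1/2)$, $0\le j<m$. These are $\dim W+m$ odd functions on the sphere, and they are continuous by Definition~\ref{def:wp}. By the Borsuk--Ulam theorem they have a common zero $(\varphi,\psi)$, which we now fix.

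By Lemma~\ref{lem:cont}, $|y_+-y_--2\varrho h|\le2\xi\varrho$ a.e.\ on $(0,1/2)$. Since $y_+-y_-$ is orthogonal to $\varphi$, it follows that $|\int h\varphi|\le\xi\|\varphi\|_1$. With \eqref{eq:hphi} and \eqref{eq:gpsi} this gives
\begin{equation}
\label{eq:first}
\|\varphi\|_1\le2\xi+\frac\theta2\|\psi\|_\infty.
\end{equation}

\emph{Step 3: gluing.} Let $\hat y=y_-$ on $(0,1/2]$ and $\hat y=y_+$ on $(1/2,1]$. Then $\hat y\in Y_m$, and $\hat y$ satisfies the initial conditions. On $(0,1/2)$ the function $y_+-y_-$ is bounded by $4\varrho$ and orthogonal to $W$. So for $x\ge1/2$ and $k<N$ the $k$th moments of $\hat y$ and $y_+$ differ by
$$
(2x)^{-k}\Bigl|\int_0^{1/2}\chi_k\,(y_+-y_-)\,dt\Bigr|\le4\varrho\Delta.
$$
Put $\hat u=\D\hat y$. Then $\hat u=-u$ on $(0,1/2)$. On $(1/2,1)$ we have $\D y_+=0$, and hence
$$
|\hat u|\le4\kappa\Delta N^\alpha\varrho\le4\kappa\Delta\le1.
$$
(If $\Delta=0$, the moments agree and $\hat u=0$ there, whatever $\kappa$ is.) By uniqueness, $\hat y=S\hat u$. Since $S\hat u=Su$ on $(1/2,1]$, we get $|I^\alpha(u-\hat u)|\le2\xi\varrho$ on that interval. On the other hand, for $0<s\le\mu$,
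$$
\bigl|I^\alpha(u-\hat u)(1/2+s)-2\varrho Ph(s)\bigr|\le\frac{4\kappa\Delta(N\mu)^\alpha\varrho}{\Gamma(\alpha+1)}\le6\kappa\Delta\varrho.
$$
Thus $|Ph(s)|\le\xi+3\kappa\Delta$. Using $|Ph_\varphi|\le\|\varphi\|_1$ and \eqref{eq:gpsi}, we obtain
\begin{equation}
\label{eq:second}
\theta\|\psi\|_\infty\le\|\varphi\|_1+\xi+3\kappa\Delta.
\end{equation}
Inequalities \eqref{eq:first} and \eqref{eq:second} imply $\theta\|\psi\|_\infty\le6(\xi+\kappa\Delta)$ and $\|\varphi\|_1\le5(\xi+\kappa\Delta)$. As $\|\varphi\|_1+\|\psi\|_\infty=1$, we conclude that $\theta\le11(\xi+\kappa\Delta)$, and so $\xi\ge\theta/22$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $2\le\kappa\le\infty$. Every well-posed moment formula of order $m\ge0$ and size $N\ge2$ with $\kappa(\D)\le\kappa$ satisfies
$$
\eps(\D)\ge c(\alpha,m)\,\bigl(N\min\{N,\log\kappa\}\bigr)^{-\alpha}.
$$
\end{theorem}

\begin{proof}
First take $q=1$ and $n=N$. Then $\Delta=0$ and $M=N^2$, so $\eps(\D)\ge cN^{-2\alpha}$ by Lemma~\ref{lem:key}. This settles the case $\kappa=\infty$.

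For finite $\kappa$, let $n=\lceil\log(22\kappa/\theta)\rceil\le C\log\kappa$. If $n\ge N$, the bound just obtained suffices. Otherwise take $q=\lceil e^2N/n\rceil$, so that $N\le M\le9Nn$. The substitution $\tau=2t$ turns $\chi_k\,dt$ into $k\tau^{k-1}d\tau$, and the $n$th derivative of $k\tau^{k-1}$ has norm at most $N^n$ in $L^1(0,1)$. Taylor's formula on each of the $q$ intervals gives
$$
\Delta\le\frac{(N/q)^n}{n!}\le\Bigl(\frac{eN}{qn}\Bigr)^n\le e^{-n}\le\frac{\theta}{22\kappa}.
$$
Lemma~\ref{lem:key} now yields $\eps(\D)\ge c(Nn)^{-\alpha}$, and $n\le C\min\{N,\log\kappa\}$.
\end{proof}

To improve on the order $N^{-\alpha}$ with a linear formula, one must also give up the signs of the coefficients of $\D_N$.

\begin{corollary}
Every well-posed linear formula \eqref{eq:linear} with $B>0$ and all $C_k\le0$ satisfies $\eps(\D)\ge c(\alpha)N^{-\alpha}$.
\end{corollary}

\begin{proof}
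Let $s\ge1$. Uniqueness implies $Q(s)\ne0$, and $f=x^{s-\alpha}$ gives $|1/Q(s)-1/R(s)|\le\eps(\D)$. Since $R(N)\le CN^\alpha$, we may assume $\eps(\D)\le1/(2R(N))$. Then $Q(1)>0$ and $Q(N)\le2R(N)$, so
$$
2R(N)\ge Q(N)-Q(1)\ge\sum_{k=1}^{N-1}|C_k|\frac{k(N-1)}{(k+1)(k+N)}\ge\frac16\sum_{k=1}^{N-1}|C_k|.
$$
Hence $\kappa(\D)\le C$, and Theorem~\ref{thm:lower} applies.
\end{proof}


\section{Formulas of optimal order}
\label{sec:upper}

In this section constants depend only on $\alpha$, unless a subscript says otherwise. A change of variable gives
$$
I^\alpha u(x)=x^\alpha\int_0^\infty K(t)e^{-\alpha t}u(xe^{-t})\,dt,\qquad K(t)=\frac{(e^t-1)^{\alpha-1}}{\Gamma(\alpha)},
$$
and the Laplace transform of $K$ is $1/R$. Linear formulas have a similar representation.

\begin{lemma}
\label{lem:linear}
Suppose that the symbol $Q$ of a linear formula has no zero with $\re s\ge0$. Let $K_Q$ be the inverse Laplace transform of $1/Q$. Then the formula is well posed, and
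\begin{equation}
\label{eq:S}
Su(x)=x^\alpha\int_0^\infty K_Q(t)e^{-\alpha t}u(xe^{-t})\,dt.
\end{equation}
\end{lemma}

\begin{proof}
In the variable $\tau=\log x\in(-\infty,0]$, the solutions $y\in Y_1$ of $\D y=u$ correspond to the bounded solutions of
$$
B\dot y=e^{\alpha\tau}u-Ay-\sum_kC_kw_k,\qquad\dot w_k=k(y-w_k).
$$
The characteristic polynomial of this system is $B^{-1}Q(s)\prod_k(s+k)$, whose roots have negative real parts. So there is exactly one bounded solution, given by variation of constants. The transfer function from the forcing term to $y$ is $1/Q$, which gives \eqref{eq:S}. Since $K_Q$ is integrable, $Su(0+)=0$, and the continuity required in Definition~\ref{def:wp} follows by dominated convergence.
\end{proof}

Write $r=|s|$, and let $\Sigma$ be the closed sector $|\arg s|\le2\pi/3$. On $\Sigma$ we have $|s+k|\ge(r+k)/2$ for $k>0$. Given an integer $M\ge2$, put
$$
\zeta=\min\{1,(1+r)/M\}.
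$$

\begin{lemma}
\label{lem:sector}
For $s\in\Sigma$ and $M\ge2$,
$$
|R(s)|\ge c(1+r)^\alpha,\qquad|R_M(s)|\ge c\bigl((1+r)^\alpha+M^{\alpha-1}r\bigr),\qquad
\Bigl|\frac1{R_M(s)}-\frac1{R(s)}\Bigr|\le\frac{C\zeta^{2-\alpha}}{(1+r)^\alpha}.
$$
\end{lemma}

\begin{proof}
The arguments of $1$, $s$ and $s/(s+k)$ lie between $0$ and $\arg s$, and $|s/(s+k)|\ge r/(r+k)$. Projecting on the bisector of this angle, we get $|R(s)|\ge R(r)/2$ and $|R_M(s)|\ge R_M(r)/2$. Now $R(r)\ge c_0$ and $R_M(r)\ge c_0+c_Mr$. For $r\ge1$ we also have $R_M(r)\ge R(r)\ge cr^\alpha$, by \eqref{eq:RN} and Stirling's formula. This proves the first two bounds. The third follows from them and from $|R_M-R|\le C(1+r)^2M^{\alpha-2}$, a consequence of \eqref{eq:RN}.
\end{proof}

We now start from $R_M$, with $M$ larger than $N$, and remove the poles $-N,\ldots,-(M-1)$ by changing the residues at the poles that are allowed. The construction is suggested by the observation of Newman and Rivlin \cite{NR} that $t^k$ is well approximated by polynomials of degree of order $\sqrt k$.

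Let $d$ be an integer with $1\le d\le N/2$, and let $\delta\in(0,1]$. Define
$$
\nu=\Bigl\lfloor\frac N{2d}\Bigr\rfloor,\qquad\mathcal P=\{\nu,2\nu,\ldots,d\nu\},\qquad\Lambda=\sum_{j\in\mathcal P}j,\qquad M=\max\{N,\lfloor\delta\Lambda\rfloor\}.
$$
Then $\Lambda\ge Nd/8$ and $M\ge\delta\Lambda/2\ge\delta Nd/16$. Put
\begin{equation}
\label{eq:Q}
\Psi(s)=\frac s\Lambda\Bigl(1-\prod_{j\in\mathcal P}\frac s{s+j}\Bigr),\qquad
E(s)=s(s-1)\sum_{k=N}^{M-1}\frac{c_k}{(k+1)(s+k)}\,\frac{\Psi(s)}{\Psi(-k)},
\end{equation}
and $Q=R_M+E$.

\begin{theorem}
\label{thm:upper}
There is $\delta=\delta(\alpha)\in(0,1]$ such that, for all $N\ge2$ and $1\le d\le N/2$, the function $Q$ is the symbol of a well-posed linear formula $\D_N^d$ of size $N$ with $\kappa(\D_N^d)\le C6^d$. For $1/\alpha<p\le\infty$ and $u\in L^\infty$,
\begin{equation}
\label{eq:upper}
\|Su-I^\alpha u\|_\infty\le C_{\alpha,p}\,M^{-(\alpha-1/p)}\|u\|_p.
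\end{equation}
The formula $\D_N$ is also well posed, and satisfies \eqref{eq:upper} with $M=N$.
\end{theorem}

\begin{proof}
If $M=N$, then $E=0$ and $Q=R_N$. In that case, which covers $\D_N$, well-posedness follows from Lemmas~\ref{lem:linear} and \ref{lem:sector}, and only Step~3 is needed. In Steps~1 and 2 we assume $M>N$, so that $M\le\delta\Lambda$.

\emph{Step 1: the coefficients.} For $k\ge N$,
\begin{equation}
\label{eq:Psik}
\Psi(-k)=\frac k\Lambda\Bigl(\prod_{j\in\mathcal P}\Bigl(1-\frac jk\Bigr)^{-1}-1\Bigr)\ge\frac{e^{\Lambda/k}-1}{\Lambda/k}\ge\max\Bigl\{1,\frac{\Lambda^2}{6k^2}\Bigr\}.
\end{equation}
For $N\le k<M$, the residues of $E$ and $R_M$ at $-k$ are $kc_k$ and $-kc_k$. So $Q$ is a real rational function with at most simple poles at $-1,\ldots,-(N-1)$, no other finite poles, and $Q(s)=O(s)$ at infinity. It therefore has the form \eqref{eq:symbol}, with $C_j=-c_j$ for $j\notin\mathcal P$ and
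$$
C_j=-c_j+(j+1)\Res_{-j}\Psi\,\sum_{k=N}^{M-1}\frac{c_k}{(k+1)(k-j)\Psi(-k)},\qquad j\in\mathcal P.
$$
Since $j\le N/2$, the last sum is at most $CN^{\alpha-2}$. For $j=i\nu$,
$$
|\Res_{-j}\Psi|=\frac{j^{d+1}}{\Lambda\nu^{d-1}(i-1)!\,(d-i)!}=\frac{j^2}{\Lambda}\,\frac{i^d}{i!\,(d-i)!}\le N\binom die^d.
$$
Summing over $i$, we find $\sum_j|C_j|\le CN^\alpha(2e)^d\le CN^\alpha6^d$.

\emph{Step 2: stability.} Let
$$
\Omega=\bigl\{s:\ \re s\ge-\min\{r^2/(2\Lambda),\,r/2\}\bigr\}.
$$
This set contains the closed right half-plane and is contained in $\Sigma$. For $s\in\Omega\setminus\{0\}$ we have $|1+j/s|\ge1-j/(2\Lambda)$. As $\sum_{j\in\mathcal P}j/(2\Lambda)=1/2$, every product of distinct factors $s/(s+j)$, $j\in\mathcal P$, has modulus at most $2$. By \eqref{eq:Q}, $|\Psi|\le3r/\Lambda$. The telescoping identity
$$
\Psi(s)=\frac1\Lambda\sum_{j\in\mathcal P}j\prod_{i\in\mathcal P,\ i\le j}\frac s{s+i}
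$$
gives $|\Psi|\le2$. Hence $|\Psi|\le3\zeta$ on $\Omega$. Using \eqref{eq:Psik} and Lemma~\ref{lem:sector}, we obtain on $\Omega$
$$
|E|\le\frac{Cr(1+r)\zeta}{\Lambda^2}\sum_{k=1}^{M}\frac{k^\alpha}{r+k}
\le\frac{Cr(1+r)\zeta M^{\alpha+1}}{\Lambda^2(r+M)}
\le C\delta^2\zeta^2M^{\alpha-1}r\le C\delta^2\zeta^2|R_M|,
$$
with $C$ independent of $\delta$. Fix $\delta$ so that $C\delta^2\le1/2$. Then $|Q|\ge|R_M|/2$ on $\Omega$. In particular, $B\ne0$ and $Q$ has no zero in $\Omega$, so Lemma~\ref{lem:linear} applies. Moreover,
\begin{equation}
\label{eq:QRM}
\Bigl|\frac1Q-\frac1{R_M}\Bigr|\le\frac{\zeta^2}{|R_M|}\le\frac{C\zeta^2}{(1+r)^\alpha}\quad\mbox{on }\Omega.
\end{equation}

\emph{Step 3: the kernel.} The functions $1/R$ and $1/R_M$ on $\Sigma$, and $1/Q$ on $\Omega$, are analytic and tend to zero at infinity. Moving the contour in the Laplace inversion formula, we get for $t>0$
$$
K_Q(t)-K(t)=\frac1{2\pi i}\int_{\partial\Sigma}e^{st}\Bigl(\frac1{R_M}-\frac1R\Bigr)ds+\frac1{2\pi i}\int_{\partial\Omega}e^{st}\Bigl(\frac1Q-\frac1{R_M}\Bigr)ds.
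$$
The second term is absent when $M=N$. On each half of either contour, $|ds|\le2\,dr$. We have $\re s=-r/2$, except on the part $r\le\Lambda$ of $\partial\Omega$, where $\re s=-r^2/(2\Lambda)$. Since $\Lambda\le2M/\delta$, Lemma~\ref{lem:sector} and \eqref{eq:QRM} give
$$
|K_Q(t)-K(t)|\le C\int_0^\infty\frac{\zeta^{2-\alpha}e^{-tr/2}}{(1+r)^\alpha}\,dr+C\int_0^{2M/\delta}\frac{\zeta^2e^{-\delta tr^2/(4M)}}{(1+r)^\alpha}\,dr.
$$
For $t\le1/M$ we use $\zeta\le1$ and obtain the bound $C(t^{\alpha-1}+M^{1-\alpha})\le Ct^{\alpha-1}$. For $t\ge1/M$ we use $\zeta\le(1+r)/M$, $1+r\le(1+t)(r+1/t)$ and $1/t\le(M/t)^{1/2}$. This gives the bound
$$
C(1+t)^2\Bigl(M^{\alpha-2}t^{2\alpha-3}+M^{-2}(M/t)^{(3-\alpha)/2}\Bigr)\le C(1+t)^2M^{1-\alpha}(Mt)^{-(3-\alpha)/2}.
$$
Let $\gamma=\alpha-1/p>0$, and let $p'$ be the conjugate exponent of $p$. Since $(3-\alpha)/2>1$ and $(1+t)^2e^{-\gamma t}$ is bounded, the two bounds imply
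$$
\bigl\|(K_Q-K)e^{-\gamma t}\bigr\|_{L^{p'}(0,\infty)}\le C_{\alpha,p}M^{-\gamma}.
$$
Finally,
$$
Su(x)-I^\alpha u(x)=x^\gamma\int_0^\infty(K_Q-K)(t)e^{-\gamma t}\,(xe^{-t})^{1/p}u(xe^{-t})\,dt,
$$
and \eqref{eq:upper} follows from H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds follow from Theorem~\ref{thm:lower}, applied to the orders $0,\ldots,m$, and from $\kappa(\D_N)\le C$. The remaining claims about $\D_N$ are in Theorem~\ref{thm:upper}. Choose $\kappa_1\ge6$ such that $\kappa(\D_N^d)\le\kappa_16^d$ for all $N$ and $d$, and let $\kappa_0=\kappa_1^2$. For $\kappa\ge\kappa_0$ take
$$
d=\bigl\lfloor\min\{N/2,\ \log_6(\kappa/\kappa_1)\}\bigr\rfloor\ge1.
$$
Then $\kappa(\D_N^d)\le\kappa$ and $M\ge cNd\ge cN\min\{N,\log\kappa\}$. Now apply \eqref{eq:upper} with $p=\infty$.
\end{proof}

\begin{remark}
The slow worst-case rate is consistent with the good numerical results of \cite{APT}. The two problems tested there have minimum zero, and their minimizers are multiples of $x^s$ with $s=\alpha+1$ and $s=\alpha$. For fixed $s>0$, the estimates above give $Q(s)-R(s)=O(M^{\alpha-2})$. Inserting the exact minimizer in the reduced functional shows that the reduced minimum is $O(M^{2\alpha-4})$. This is $O(N^{2\alpha-4})$ for $\D_N$, and $O(N^{4\alpha-8})$ for $\D_N^d$ with $d=\lfloor N/2\rfloor$.
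\end{remark}


\section{Problems depending on indefinite integrals}
\label{sec:conv}

Let $L(x,y,v,z)$ and $l(x,y,v)$ be continuous. For bounded measurable $y$ and $u$, put
$$
\J(y,u)=\int_0^1L(x,y(x),u(x),z(x))\,dx,\qquad z(x)=\int_0^xl(t,y(t),u(t))\,dt.
$$
Given $y_1\in\mathbb R$, consider the fixed-endpoint problem, with value
$$
V=\inf\{\J(y,D^\alpha y):\ y\in\mathcal F,\ y(0)=0,\ y(1)=y_1\}.
$$
This is the fundamental problem of \cite{APT} without the fractional integral, as in the numerical part of that paper. For a formula $\D$ of order $m$, the reduced problem has value
$$
V(\D)=\inf\{\J(y,\D y):\ y\in Y_m\cap C[0,1],\ \D y\in L^\infty,\ y(0)=0,\ y(1)=y_1\}.
$$

\begin{theorem}
\label{thm:conv}
Let $1/\alpha<p<\infty$ and let $L$ and $l$ be of class $C^1$. Assume that:
\begin{enumerate}
\item for $(y,z)$ in any bounded set, with a constant depending on the set,
$$
|L_y|+|L_z|+|l_y|\le C(1+|v|^p),\qquad|L_v|+|l_v|\le C(1+|v|^{p-1});
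$$
\item $\J(y,u)\ge c\|u\|_p^p-C$ for all bounded measurable $y$ and $u$.
\end{enumerate}
Then, for all large $N$ and all $1\le d\le N/2$,
$$
|V(\D_N)-V|\le CN^{-(\alpha-1/p)},\qquad|V(\D_N^d)-V|\le C(Nd)^{-(\alpha-1/p)},
$$
where $C$ does not depend on $N$ or $d$.
\end{theorem}

\begin{proof}
By the first assumption and H\"older's inequality, $z$ and $\J$ are Lipschitz for the norm $\|y\|_\infty+\|u\|_p$ on sets bounded in that norm. For $T=I^\alpha$ and $T=S$, let
$$
V_T=\inf\{\J(Tu,u):\ u\in L^\infty,\ Tu(1)=y_1\}.
$$
By Lemma~\ref{lem:linear}, $V_S$ is the value of the reduced problem. Also $V_{I^\alpha}=V$. Indeed, $I^\alpha$ is bounded from $L^p$ to $C[0,1]$, so we may approximate $u$ in $L^p$ by smooth functions and restore the terminal condition by adding small constants.

Let $\gamma=\alpha-1/p$. By \eqref{eq:upper}, both operators are bounded from $L^p$ to $C[0,1]$ uniformly in $N$ and $d$, and $(T1)(1)\ge1/2$ for large $N$. Constant controls then show that $V_T\le C$. By the second assumption, both infima may be restricted to $\|u\|_p\le C$. If such a control meets the terminal condition for one operator, then after adding a constant of size $O(M^{-\gamma})$ it meets it for the other. The trajectory changes by $O(M^{-\gamma})$ uniformly, and so does the cost. Hence $|V_S-V|\le CM^{-\gamma}$.
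\end{proof}


\section{Higher order derivatives}
\label{sec:higher}

Let $N>m\ge0$ and $y\in C^{m+1}[0,1]$ with $y(0)=0$. Integrating by parts $m$ times in $D^\alpha y$ and truncating the binomial series of $(1-t/x)^{m-\alpha}$, one obtains
\begin{equation}
\label{eq:DmN}
\D_{m,N}y(x)=\sum_{j=1}^m\frac{y^{(j)}(0)x^{j-\alpha}}{\Gamma(j+1-\alpha)}
+\frac{x^{m-\alpha}}{\Gamma(m+1-\alpha)}\int_0^x\sum_{j=0}^N\frac{(\alpha-m)_j}{j!}\Bigl(\frac tx\Bigr)^jy^{(m+1)}(t)\,dt.
\end{equation}
After further integrations by parts the values $y^{(j)}(0)$ cancel, and \eqref{eq:DmN} becomes a moment formula of order $m$. It is $x^{-\alpha}$ times a real linear combination of $y,xy',\ldots,x^my^{(m)}$ and $w_1,\ldots,w_{N-m}$ (see \cite[Theorem~2.3]{PAT}, where $n=m+1$). For $\re s>m+1$ we have $\D_{m,N}x^s=R_{m,N}(s)x^{s-\alpha}$, with
\begin{equation}
\label{eq:RmN}
R_{m,N}(s)=R(s)-\frac{s(s-1)\cdots(s-m)}{\Gamma(m+1-\alpha)}\sum_{j>N}\frac{(\alpha-m)_j}{j!\,(s-m+j)}.
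\end{equation}
The case $m=0$ is the scheme of \cite{AS}. Comparing \eqref{eq:RmN} with \eqref{eq:RN} shows that $\D_{1,N}=\D_N$.

The truncation error for a smooth function improves as $m$ grows. For $m\ge2$, however, parasitic solutions appear, much as for linear multistep methods of too high an order \cite{Dahlquist}. They allow the reduced problem to reach any terminal value at vanishing cost. Let
$$
V_{\rm free}=\inf\{\J(y,D^\alpha y):\ y\in\mathcal F,\ y(0)=0\}.
$$

\begin{lemma}
\label{lem:root}
Let $m\ge2$. For all large $N$, the function $R_{m,N}$ has a zero $s_N$ with $\re s_N\ge c(\alpha,m)N$.
\end{lemma}

\begin{proof}
We have $(\alpha-m)_j/j!\sim j^{\alpha-m-1}/\Gamma(\alpha-m)$ and $\Gamma(m+1-\alpha)\Gamma(\alpha-m)=(-1)^m\pi/\sin\pi\alpha$. Reading \eqref{eq:RmN} as a Riemann sum, we find that $N^{-\alpha}R_{m,N}(N\sigma)$ converges, locally uniformly in $\re\sigma>0$, to
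$$
\rho(\sigma)=\sigma^\alpha+\frac{\sin\pi\alpha}{\pi}(-\sigma)^{m+1}G(\sigma),\qquad G(\sigma)=\int_1^\infty\frac{\lambda^{\alpha-m-1}}{\sigma+\lambda}\,d\lambda.
$$
By Hurwitz's theorem, it suffices to find a zero of $\rho$ with positive real part. The function $\rho$ is continuous on $\re\sigma\ge0$, and uniformly in that half-plane
\begin{equation}
\label{eq:asym}
\rho(\sigma)\sim\sigma^\alpha\quad(\sigma\to0),\qquad
\rho(\sigma)\sim\frac{(-1)^{m+1}\sin\pi\alpha}{\pi(m-\alpha)}\,\sigma^m\quad(\sigma\to\infty).
\end{equation}
If $m$ is even, $\rho$ changes sign on the positive axis, and we are done.

Let $m\ge3$ be odd. Then $\rho>0$ on the positive axis. For $\tau>0$ we have $\re G(i\tau)>0>\im G(i\tau)$. Hence $\re\rho(i\tau)>0$ for all $\tau>0$ if $m\equiv3\pmod4$, and $\im\rho(i\tau)>0$ for all $\tau>0$ if $m\equiv1\pmod4$. Suppose that $\rho$ has no zero with positive real part. Then $\rho$ has a continuous argument on the closed first quadrant minus the origin, equal to zero on the positive axis. By \eqref{eq:asym}, $\arg\rho(i\tau)$ tends to $\alpha\pi/2$ as $\tau\to0$, and to $m\pi/2>\pi$ as $\tau\to\infty$. But the sign conditions keep it in $(-\pi/2,\pi/2)$ in the first case and in $(0,\pi)$ in the second. This is a contradiction.
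\end{proof}

\begin{theorem}
\label{thm:fail}
Let $m=0$ or $m\ge2$. For all continuous $L$ and $l$, and every terminal value $y_1$,
$$
\limsup_{N\to\infty}V(\D_{m,N})\le V_{\rm free}.
$$
\end{theorem}

\begin{proof}
By dominated convergence, $\J$ is continuous under bounded convergence of its arguments. A continuous control is a bounded limit of smooth controls that vanish near $0$. So it suffices to show that $\limsup_NV(\D_{m,N})\le\J(y,D^\alpha y)$ for each $y\in C^\infty[0,1]$ that vanishes near $0$. For such $y$,
$$
\|\D_{m,N}y-D^\alpha y\|_\infty\le\frac{\|y^{(m+1)}\|_\infty}{\Gamma(m+1-\alpha)}\sum_{j>N}\frac{|(\alpha-m)_j|}{(j+1)!}\longrightarrow0.
$$

Let $m\ge2$, and take $s_N$ from Lemma~\ref{lem:root}. For large $N$, the function
$$
\tilde y_N(x)=y(x)+(y_1-y(1))\re x^{s_N}
$$
belongs to $C^{m+1}[0,1]$ and satisfies both boundary conditions. Moreover, $\D_{m,N}\tilde y_N=\D_{m,N}y$, and $\tilde y_N\to y$ boundedly. Hence $\J(\tilde y_N,\D_{m,N}\tilde y_N)\to\J(y,D^\alpha y)$.

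Let $m=0$ and fix $N$. Since $0<R_{0,N}(n)\le c_0+\cdots+c_N$, both $x^n$ and $\D_{0,N}x^n$ tend boundedly to zero as $n\to\infty$. The competitors $y+(y_1-y(1))x^n$ show that $V(\D_{0,N})\le\J(y,\D_{0,N}y)$. Now let $N\to\infty$.
\end{proof}

One might hope that this loss is harmless when the fractional problem has a minimizer in $\mathcal F$. The next example shows that it is not. Its minimizer is that of the second test problem of \cite{APT}.

\begin{example}
Let $\alpha\in(0,1)$, let $p>1/\alpha$ be an even integer, and put
$$
a=\sup\Bigl\{\Bigl(\int_0^1u\,dx\Bigr)^p:\ \|u\|_p\le1,\ I^\alpha u(1)=0\Bigr\}.
$$
Then $a<1$. Indeed, H\"older's inequality gives $a^{1/p}\le\|1-t(1-x)^{\alpha-1}\|_{p'}$ for every real $t$, and at $t=0$ the right side equals $1$ and has a negative derivative. Choose $\lambda>1$ with $\lambda a<1$, and let $F(z)=z^{2p}-\lambda z^p$. Consider the problem
$$
\int_0^1\Bigl[(D^\alpha y-1)^p+F'(z)(D^\alpha y-1)\Bigr]dx\longrightarrow\min,\qquad z(x)=\int_0^x(D^\alpha y(t)-1)\,dt,
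$$
with $y(0)=0$ and $y(1)=1/\Gamma(\alpha+1)$. Here $L$ and $l$ are polynomials, and
$$
\J(y,u)=\|u-1\|_p^p+F(z(1)).
$$
Since $F$ is bounded below, the assumptions of Theorem~\ref{thm:conv} hold.

If $y$ is admissible and $u=D^\alpha y$, then $I^\alpha(u-1)(1)=0$, so $\J(y,u)\ge(1-\lambda a)\|u-1\|_p^p$. Thus $V=0$, and $x^\alpha/\Gamma(\alpha+1)$ is the unique minimizer. For arbitrary $u$, Jensen's inequality gives
$$
\J(y,u)\ge z(1)^{2p}-(\lambda-1)z(1)^p\ge-\frac{(\lambda-1)^2}{4},
$$
with equality for a suitable constant $u$. Hence $V(\D_{m,N})\ge V_{\rm free}=-(\lambda-1)^2/4$. By Theorems~\ref{thm:conv} and \ref{thm:fail},
$$
\lim_{N\to\infty}V(\D_{m,N})=
\begin{cases}
0=V&\mbox{if }m=1,\\
-(\lambda-1)^2/4<V&\mbox{if }m\ne1.
\end{cases}
$$
For instance, if $\alpha=3/4$ and $p=2$, then $a=1/9$. We may take $\lambda=2$, and the wrong limit is $-1/4$.
\end{example}


\end{document}
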